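# The Price of a Simple Concave Upper Bound for Convex Functions on Box Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perspective and naïve relaxations of an on/off convex cost $f$ both involve a concave upper bound on $f$. On a $d$-dimensional box, the best such bound is the concave envelope, which can have $d!$ linear pieces. We determine how much volume is added, in the worst case over all convex $f$, when few pieces are allowed. With one piece, the volume grows by a factor of at most
$$\frac{d+1}{2}+\frac{d-1}{2(d!-1)},$$
and this factor is attained for every $d\ge2$. With $k$ pieces, the worst relative increase is $k^{-2/d}\bigl(1+d/\ln(2k)\bigr)$, up to absolute constants, throughout the range $1\le k\le(d/45)^d$. All of the lower bounds come from convex functions of a single linear form.

## 1 Introduction

Many MINLO (mixed-integer nonlinear optimization) models contain a group of activities that is switched on or off by a binary variable $z$. If the group is off, then its level $x\in\mathbb R^d$ and its cost $y$ are zero. If it is on, then $x$ ranges over a box $Q$ and the cost is a convex function $f(x)$.

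To compare relaxations of this disjunction by volume, one caps $y$ by a concave function. On a simplex, the tightest cap is affine. On a box, it is usually too large to write down. Xu and Lee [XL24] found that, for exponential functions on growing boxes, a constant cap costs only a factor of $d+1$ in the limit. We ask whether there is a law behind this example: *what is the most that one can lose, for any convex function on any box, by using one linear inequality, or $k$ of them, in place of the concave envelope?*

**Key definitions.** Let $d\ge2$, let $Q\subset\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$ be a full-dimensional box, and let $f$ be continuous, convex and not affine on $Q$. For a continuous concave $\mu\ge f$ on $Q$, the *perspective relaxation* is
$$P(f,Q,\mu):=\operatorname{cl}\{(x,y,z): z\mu(x/z)\ge y\ge zf(x/z),\ x\in zQ,\ 0<z\le1\}.$$
Suppose that $f$ is also continuous and convex on $\operatorname{conv}(Q\cup\{\mathbf 0\})$, with $f(\mathbf 0)=0$. Replacing $zf(x/z)$ by $f(x)$ then gives the *naïve relaxation* $P^0(f,Q,\mu)$.

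We write $\nu:=\operatorname{conc}(f)$ for the concave envelope of $f$ on $Q$. The *price* of an upper bound $\mu$ is
$$\rho(f,\mu):=\frac{\operatorname{vol}(P(f,Q,\mu))}{\operatorname{vol}(P(f,Q,\nu))}\ \ge 1.$$
A *$k$-piece bound* is a minimum of at most $k$ affine upper bounds of $f$ on $Q$. We study
$$\kappa(d,k):=\sup_f\ \inf\{\rho(f,\mu):\mu\text{ is a $k$-piece bound}\},$$
which does not depend on the box.

**Background.** Volume as a measure of the strength of a relaxation goes back to [LM94]. The perspective and naïve relaxations were compared in this way on intervals in [LSS20], on simplices in [XL22], and on boxes in [XL24]. Piecewise-linear *lower* bounds for $d=1$ are the subject of [LSSX20]. The results closest to ours are the volume added by a constant upper bound for $d=1$ in [LSS20], and the limit $d+1$ in [XL24, Section 4]. We know of no earlier analysis of the worst case over all convex $f$.

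For supermodular functions, [TRX13] described the envelope through Kuhn's triangulation. The case $f(x)=(c^{\mathsf T}x+b)_+$ is important in optimization over trained neural networks. There, [AHM+20, TAH+20] strengthened the standard relaxations to the convex hull using exponentially many inequalities; see also [CM24]. Worst-case comparisons of a different kind, between the pointwise gaps of the McCormick relaxation and of the convex hull, appear in [LNL12, BDK+17].

The exponent $2/d$ is classical in polyhedral approximation [Dud74, BI75]. What is at issue here is the dependence on $d$ and the behavior for small $k$. For comparison, the best polytope with $k$ facets around a ball in $\mathbb R^{d+1}$ has relative excess volume of order $d\,k^{-2/d}$ as $k\to\infty$ [Gru93]. For large $k$, our bound has no such factor $d$.

**Organization and contributions.** In Section 2, we reduce the price to a ratio of integrals and identify the best affine bounds. In Section 3, we compute $\kappa(d,1)$ exactly (Theorem 3.3). The main difficulty is that, without supermodularity, we do not know the triangulation that gives the envelope. In Section 4, we determine $\kappa(d,k)-1$ up to absolute constants (Theorem 4.6). In Section 5, we transfer the bounds to the naïve relaxation and the cut-off ratio. Section 6 has some concluding remarks.

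**Notation.** We write $t_+:=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. The center of the unit cube is $o:=\frac12\mathbf 1$. The *level* of a vertex $w$ is $|w|:=\mathbf 1^{\mathsf T}w$. The random variables $X_1,X_2,\dots$ are independent and uniform on $[0,1]$, and $S_n:=X_1+\dots+X_n$. An integral with no stated domain is over the unit cube. An integral over a face uses Lebesgue measure of the dimension of that face.

## 2 Basics

By [XL24, Section 2],
$$\operatorname{vol}(P(f,Q,\mu))=\frac1{d+2}\int_Q(\mu-f),\qquad\text{so}\qquad \rho(f,\mu)=\frac{\int_Q(\mu-f)}{\int_Q(\nu-f)}. \tag{1}$$
The last ratio is invariant under affine changes of variables. Until Section 5, we therefore take $Q=[0,1]^d$.

Because $f$ is convex,
$$\nu(x)=\max\{\mathbb E f(V): V\text{ is a random vertex of }Q,\ \mathbb EV=x\}. \tag{2}$$
In particular, $\nu=f$ at the vertices. The regions of linearity of $\nu$ are full-dimensional $0/1$ polytopes, and each has volume at least $1/d!$. Hence $\kappa(d,k)=1$ for $k\ge d!$.

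We use one explicit envelope, from [TRX13]. If $f(x)=g(\mathbf 1^{\mathsf T}x)$ with $g$ convex and $g(0)=0$, then
$$\nu(x)=\sum_{j=1}^d\bigl(g(j)-g(j-1)\bigr)x_{\pi(j)}\quad\text{when }x_{\pi(1)}\ge\dots\ge x_{\pi(d)}. \tag{3}$$
Integrating gives $\int\nu=\frac1{d+1}\sum_{j=0}^dg(j)$.

We call an affine upper bound $L$ of $f$ *central* if $L(o)=\nu(o)$.

**Proposition 2.1.** *Central bounds exist, and they are exactly the affine upper bounds of least price. An affine upper bound that agrees with $f$ at two opposite vertices is central.*

*Proof.* Every affine upper bound satisfies $L\ge\nu$, so $\int L=L(o)\ge\nu(o)$. A supergradient of $\nu$ at $o$ gives equality. If $L=f$ at $v$ and at $\mathbf 1-v$, then $L(o)\le\nu(o)$ by (2). ∎

**Example 2.2.** Let $f(x)=g(c^{\mathsf T}x)$ with $g$ convex. The usual factorable upper bound is the secant of $g$ over the range of $c^{\mathsf T}x$, evaluated at $c^{\mathsf T}x$. It is central, because a linear form attains its extremes on a box at opposite vertices. If $f$ is supermodular on the vertices, then each linear piece of its envelope is central, because every simplex of Kuhn's triangulation contains $\mathbf 0$ and $\mathbf 1$.

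From now on, we put
$$G:=\nu-f,\qquad \bar G:=\int G .$$
The function $G$ is concave and nonnegative, and it is positive in the interior of $Q$. The region under its graph contains a pyramid with base $Q$ and height $\max G$. Therefore
$$\max G\le(d+1)\bar G. \tag{4}$$

**Remark 2.3.** For a central $L$, Jensen's inequality gives $\int(L-f)\le G(o)$, so (4) gives $\rho(f,L)\le d+1$. This argument works on every polytope, with the centroid in place of $o$. In that generality it is nearly tight: on the cross-polytope, $f(x)=|x_1|$ has envelope $1-\sum_{i\ge2}|x_i|$, and its best affine bound has price $d$. To do substantially better, we have to use the structure of the box.

## 3 Affine upper bounds

We bound integrals by rounding a uniform point of the cube to a vertex. The key step is to match, up to scale, a rounding of the $d$-cube with a rounding of its $(d-2)$-dimensional faces.

### 3.1 Roundings of a cube

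Let $X:=(X_1,\dots,X_n)$. A *rounding* of $[0,1]^n$ is a random vertex $W$ with $\mathbb E[W\mid X]=X$. Its *profile* is the vector $(\mathbb P(|W|=\ell))_{\ell=0}^n$. Every profile has mean $n/2$, and mixing roundings shows that the profiles form a convex set. Any dissection of the cube into $0/1$ polytopes yields a rounding: triangulate each part without new vertices, and use barycentric coordinates as probabilities.

For a function $h$ and a vertex $v$, let $h[v,\ell]$ be the average of $h$ over the vertices at Hamming distance $\ell$ from $v$.

**Lemma 3.1.** *If $p$ is a profile, $v$ is a vertex, and $h$ is continuous and convex on $[0,1]^n$, then $\int h\le\sum_\ell p_\ell\,h[v,\ell]$. For concave $h$, the inequality is reversed.*

*Proof.* Apply to both $X$ and $W$ an independent, uniformly random symmetry of the cube that takes $\mathbf 0$ to $v$. Then use Jensen's inequality. ∎

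The slabs $\{x\in[0,1]^n:\ell\le\mathbf 1^{\mathsf T}x\le\ell+1\}$ are $0/1$ polytopes, and they yield the *slab rounding*. Given $X$, this rounding has level $\ell$ with probability
$$t_\ell:=(1-|S_n-\ell|)_+ .$$
Its profile is therefore
$$p^n_\ell=\mathbb E\,t_\ell=\mathbb P(\ell\le S_{n+1}\le\ell+1)=\frac{A(n+1,\ell)}{(n+1)!}.$$
The last equality is Laplace's formula (see [Sta77]), and the Eulerian number $A(n,\ell)$ counts the permutations of $n$ letters with $\ell$ descents. The profile $p^n$ is symmetric, and $p^n_0=p^n_n=1/(n+1)!$.

**Lemma 3.2.** *Let $n\ge0$ and $\eta:=2/(n+3)!$. Then the vector*
$$\tilde p_\ell:=\frac{p^{n+2}_{\ell+1}}{1-\eta}\qquad(\ell=0,\dots,n)$$
*is the profile of a rounding of $[0,1]^n$.*

*Proof.* Both $p:=p^n$ and $\tilde p$ are symmetric probability vectors, so they coincide when $n\le1$. Let $n\ge2$. For $1\le\ell\le n-1$, put $b_\ell:=\frac12e_{\ell-1}-e_\ell+\frac12e_{\ell+1}$, where $e_0,\dots,e_n$ are the unit vectors. Since $p$ and $\tilde p$ have the same mass and mean, we can write
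$$\tilde p=p+\sum_{\ell=1}^{n-1}\sigma_\ell b_\ell .$$
Pairing this identity with the vector $((j-\ell)_+)_j$ gives $\sigma_\ell=2(\tilde H_\ell-H_\ell)$, where
$$H_\ell:=\sum_jp_j(j-\ell)_+=\mathbb E(S_n-\ell)_+,\qquad \tilde H_\ell:=\sum_j\tilde p_j(j-\ell)_+ .$$

*Step 1: $0\le\sigma_\ell\le p_\ell/3$.* For real $y$, direct integration gives
$$\mathbb E(y+X_{n+1}+X_{n+2}-1)_+=y_++\tfrac16(1-|y|)_+^3 .$$
We compute $\mathbb E(S_{n+2}-1-\ell)_+$ once from the profile $p^{n+2}$ and once from this formula. The result is
$$(1-\eta)\tilde H_\ell+\frac\eta2(n+1-\ell)=H_\ell+\frac16\mathbb E\,t_\ell^3. \tag{5}$$
Since $(j-\ell)_+\le j(n-\ell)/n$ for $0\le j\le n$, we have $\tilde H_\ell\le(n-\ell)/2$. So the left side of (5) is at least $\tilde H_\ell$, and $\sigma_\ell\le\frac13\mathbb E\,t_\ell^3\le p_\ell/3$.

For a vertex $w$, let $C_w:=\{x\in[0,1]^n:\|x-w\|_1\le1\}$ be its corner simplex. For integers $j\ge0$,
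$$\int_{C_w}(1-\|x-w\|_1)^j\,dx=\frac{j!}{(n+j)!}. \tag{6}$$
The simplices $C_w$ with $|w|=\ell$ have disjoint interiors, and $t_\ell\ge1-\|X-w\|_1$ when $X\in C_w$. Hence
$$\frac16\mathbb E\,t_\ell^3\ge\frac{\binom n\ell}{(n+3)!}\ge\frac\eta2(n+1-\ell).$$
Now (5) gives $(1-\eta)\tilde H_\ell\ge H_\ell$, so $\sigma_\ell\ge0$.

*Step 2: moving mass away from a level.* Consider the double slab
$$D_\ell:=\{x\in[0,1]^n:\ell-1\le\mathbf 1^{\mathsf T}x\le\ell+1\},$$
which is a $0/1$ polytope. We cut off its vertices $w$ of level $\ell$, one at a time, by the inequalities $\|x-w\|_1\ge1$. These inequalities are linear on the cube, and they are familiar from the parity polytope [Jer75].

Each cut removes only the vertex $w$. The slab inequalities and the earlier cuts are strict at $w$, so the edges at $w$ are its $n$ cube edges. Their other ends lie on the cutting hyperplane, so no new vertex appears. Thus $D_\ell$ is dissected into the simplices $C_w$ with $|w|=\ell$ and a polytope whose vertices have levels $\ell\pm1$.

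Use this dissection on $D_\ell$, and the slab rounding elsewhere. By (6), the probability of level $\ell$ becomes $\binom n\ell/(n+1)!$. Only the entries $\ell-1,\ell,\ell+1$ of the profile change, and its mass and mean are preserved. So the new profile is $p+r_\ell b_\ell$, where
$$r_\ell:=p_\ell-\frac{\binom n\ell}{(n+1)!}.$$
By making the change with a suitable probability, we can add any multiple $\theta b_\ell$ with $0\le\theta\le r_\ell$. Double slabs whose indices have equal parity have disjoint interiors. So we can make such changes simultaneously for all even $\ell$, or for all odd $\ell$.

*Step 3: there is enough room.* If $n=2$, then only $\ell=1$ occurs, and $\sigma_1\le2/9<1/3=r_1$. This settles the case $n=2$.

For $n\ge3$, we claim that $A(n+1,\ell)\ge3\binom n\ell$ for $1\le\ell\le n-1$. For $n=3$, this reads $11\ge9$. For $n\ge4$, we use induction and the recurrence
$$A(n+1,\ell)=(\ell+1)A(n,\ell)+(n+1-\ell)A(n,\ell-1).$$
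For $2\le\ell\le n-2$, the claim follows from Pascal's rule. For $\ell=1$, we get $A(n+1,1)\ge6(n-1)\ge3n$, and $\ell=n-1$ is symmetric.

The claim gives $r_\ell\ge\frac23p_\ell\ge2\sigma_\ell$. By Step 2, both
$$p+\sum_{\ell\text{ even}}2\sigma_\ell b_\ell\qquad\text{and}\qquad p+\sum_{\ell\text{ odd}}2\sigma_\ell b_\ell$$
are profiles. Their average is $\tilde p$. ∎

### 3.2 The sharp factor

**Theorem 3.3.** *For every $d\ge2$, every $f$, and every central bound $L$,*
$$\rho(f,L)\le\kappa_d:=\frac{(d+1)!-2}{2(d!-1)}=\frac{d+1}2+\frac{d-1}{2(d!-1)}.$$
*Equality holds for $f(x)=(\mathbf 1^{\mathsf T}x-d+1)_+$. Hence $\kappa(d,1)=\kappa_d$.*

*Proof.* Let $\phi:=L-f$ and $\psi:=L-\nu$. Both are nonnegative, $\phi$ is concave, $\psi$ is convex, and they agree at the vertices.

By (2), there is a random vertex $V$ with $\mathbb EV=o$ and $\mathbb Ef(V)=\nu(o)=\mathbb EL(V)$. Hence $\psi(V)=0$ almost surely. By convexity, $\psi$ vanishes at $o$ and at each of the points
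$$a^{i,\alpha}:=\mathbb E[V\mid V_i=\alpha]\qquad(1\le i\le d,\ \alpha\in\{0,1\}).$$
The point $a^{i,\alpha}$ lies in the facet $\{x_i=\alpha\}$, and $\mathbb P(V_i=\alpha)=1/2$.

Suppose that a continuous convex function $h$ on $[0,1]^m$ vanishes at a point $a$. Divide the cube into pyramids with apex $a$ over the facets, and use $h(a+r(x-a))\le r\,h(x)$ for $0\le r\le1$. This gives
$$\int_{[0,1]^m}h\le\frac1{m+1}\sum_{j=1}^m\sum_{\beta\in\{0,1\}}|a_j-\beta|\int_{\{x_j=\beta\}}h. \tag{7}$$

We apply (7) to $\psi$, first on $Q$ with apex $o$, and then on each facet $\{x_i=\alpha\}$ with apex $a^{i,\alpha}$. The product of the two heights is
$$\tfrac12|a^{i,\alpha}_j-\beta|=\mathbb P(V_i=\alpha,\ V_j=1-\beta).$$
With $F_{ij}(v):=\{x\in Q:x_i=v_i,\ x_j=1-v_j\}$, we obtain
$$\int\psi\le\frac1{d(d+1)}\,\mathbb E\sum_{i\ne j}\int_{F_{ij}(V)}\psi, \tag{8}$$
where the sum is over ordered pairs.

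Each $F_{ij}(v)$ is a cube of dimension $n:=d-2$. We apply Lemma 3.1 on it, using the profile $\tilde p$ of Lemma 3.2 and the vertex of $F_{ij}(v)$ that is adjacent to $v$. A vertex of the face at distance $\ell-1$ from that vertex is at distance $\ell$ from $v$. After summing over $(i,j)$, all vertices at distance $\ell$ from $v$ have equal weight, by symmetry. So, with $\eta=2/(d+1)!$,
$$\sum_{i\ne j}\int_{F_{ij}(v)}\psi\ \le\ \frac{d(d-1)}{1-\eta}\sum_{\ell=1}^{d-1}p^d_\ell\,\psi[v,\ell].$$
On the other hand, $\psi=\phi\ge0$ at the vertices. Lemma 3.1, applied to $\phi$ and the slab rounding of $Q$, gives
$$\sum_{\ell=1}^{d-1}p^d_\ell\,\psi[v,\ell]\le\sum_{\ell=0}^{d}p^d_\ell\,\phi[v,\ell]\le\int\phi .$$
Substituting in (8), we get
$$\int\psi\le\frac{d-1}{(d+1)(1-\eta)}\int\phi=\Bigl(1-\frac1{\kappa_d}\Bigr)\int\phi .$$
By (1), $\rho(f,L)=\int\phi\big/\int(\phi-\psi)\le\kappa_d$.

For $f(x)=(\mathbf 1^{\mathsf T}x-d+1)_+$, formula (3) gives $\nu(x)=\min_ix_i$. So $\int L=1/2$ and $\int\nu=1/(d+1)$, while $\int f=1/(d+1)!$ by (6). These values give $\rho(f,L)=\kappa_d$. ∎

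**Remark 3.4.** The first values are $\kappa_2=2$, $\kappa_3=11/5$ and $\kappa_4=59/23$.

The ratio in (1) also compares the slices at $z=1$, so the theorem applies when there is no indicator variable. By Example 2.2, the factorable relaxation of the graph of a convex $g(c^{\mathsf T}x)$ over a box has at most $\kappa_d$ times the volume of the convex hull of the graph. The extremal function is a ReLU neuron. So $\kappa_d$ is exactly the largest volume ratio between the usual "triangle" relaxation of a neuron with $d$ inputs and the convex hull described in [TAH+20].

## 4 Piecewise-linear upper bounds

We first construct $k$-piece bounds for an arbitrary $f$. We then show that two functions of $\mathbf 1^{\mathsf T}x$ admit nothing essentially better.

### 4.1 General convex functions

For each interior point $a$, fix supergradients of $\nu$ and of $-f$ at $a$. Let $s(a)$ be their sum, which is a supergradient of $G$. Let $L_a\ge\nu$ be the tangent to $\nu$ at $a$ given by the first of them. Then
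$$G(x)\le L_a(x)-f(x)\le G(a)+s(a)^{\mathsf T}(x-a). \tag{9}$$
Put $\delta(t):=\min\{t,1-t\}$. The right side of (9) is nonnegative on $Q$, so
$$\sum_i\delta(a_i)\,|s_i(a)|\le G(a). \tag{10}$$
Consequently,
$$G(x)\le L_a(x)-f(x)\le2G(a)\quad\text{if }|x_i-a_i|\le\delta(a_i)\text{ for all }i. \tag{11}$$
Taking $a=o$ and using (4), we get
$$L_o-f\le2(d+1)\bar G\quad\text{on all of }Q. \tag{12}$$

Up to a null set, $[0,1]$ is partitioned by the intervals $(2^{-j},2^{-j+1})$, $j\ge2$, and their mirror images about $1/2$. For $t$ in one of these intervals, let $\hat t$ be the endpoint farther from $1/2$. Then
$$|t-\hat t|\le\delta(\hat t)\le\delta(t). \tag{13}$$
A *cell* of $[0,1]^m$ is a product of $m$ such intervals. Summing geometric series over the cells $B$ gives
$$\sum_B\operatorname{vol}(B)^{1/2}\le4^m,\qquad\sum_B\operatorname{vol}(B)^{1/4}\le9^m. \tag{14}$$
Cells play the role that Macbeath regions play in polytope approximation (see [AFM17]).

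When $k$ is small, we can afford to subdivide only a few coordinates. For $I\subseteq\{1,\dots,d\}$, let $x^I$ be $x$ with its coordinates outside $I$ replaced by $1/2$.

**Lemma 4.1.** *For $0\le m\le d$, there is a set $I$ of size $m$ with $\int G(x^I)\,dx\le\frac{d+1}{m+1}\bar G$.*

*Proof.* Let $h\ge0$ be concave on $[-1,1]^n$, and let $U$ be uniform on this cube. Let $T:=\min_i|U_i|$, attained at the index $J$, and put
$$Y:=\frac{U-T\operatorname{sgn}(U)}{1-T}.$$
The index $J$ is uniform and independent of $T$. Given $T$ and $J$, the point $Y$ is uniform on the section $\{y_J=0\}$. Concavity and nonnegativity give $h(U)\ge(1-T)h(Y)$, and $\mathbb E(1-T)=n/(n+1)$. So the average of $h$ over some central coordinate section is at most $(n+1)/n$ times its average over the cube. We apply this to $G$, rescaled, for $n=d,d-1,\dots,m+1$. ∎

**Proposition 4.2.** *For all $k\ge1$, we have $\kappa(d,k)\le\max\{6,\ 30(d+1)/\ln(2k)\}$.*

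*Proof.* Let $m:=\min\{d,\lfloor\log_{64}k\rfloor\}$. Either $m=d$ or $2k\le128^{m+1}$. So it suffices to construct a $k$-piece bound of price at most $6(d+1)/(m+1)$. For $m=0$, the bound $L_o$ will do, by (12).

For $m\ge1$, take $I$ from Lemma 4.1. Call a cell of $[0,1]^I$ *large* if its volume is at least $64^{-m}$. There are fewer than $64^m$ large cells. By (14), the other cells have total volume at most $8^{-m}4^m=2^{-m}$.

Suppose that the $I$-coordinates of $x$ lie in a large cell. The point $a:=\hat x^I$ depends only on that cell. By (13) and two applications of (11),
$$L_a(x)-f(x)\le2G(a)\le4G(x^I).$$
Let $\mu$ be the minimum of $L_o$ and these functions $L_a$. It has at most $k$ pieces. Using (12) over the other cells, we obtain
$$\int(\mu-f)\le4\,\frac{d+1}{m+1}\bar G+2^{-m}\cdot2(d+1)\bar G\le6\,\frac{d+1}{m+1}\bar G.\qquad∎$$

When $k$ is large, we place many tangents in each cell. Following [Dud74, BI75], we discretize position and slope together, here through a rescaled form of Minty's map [Min62]. The $\ell_1$ estimate (10) is what keeps the constant independent of $d$.

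**Proposition 4.3.** *For $k\ge800^d$, we have $\kappa(d,k)-1\le800^2\,k^{-2/d}$.*

*Proof.* *One cell.* Fix a cell $B$ of $Q$ and a number $0<\tau\le1$. The point $\hat x$ is the same for all $x\in B$. Put $\delta_i:=\delta(\hat x_i)$ and $\gamma:=G(\hat x)>0$. By (11) and (13), $\gamma/2\le G\le2\gamma$ on $B$. Define $\Phi:B\to\mathbb R^d$ by
$$\Phi_i(x):=\frac{x_i-\hat x_i}{\delta_i}-\frac{d\,\delta_i\,s_i(x)}\gamma .$$
By (10) and (13), $\|\Phi(x)\|_1\le3d$.

The grid cubes of side $\tau$ that meet $\Phi(B)$ lie in the $\ell_1$ ball of radius $4d$. This ball has volume $(8d)^d/d!\le(8e)^d$, so there are at most $(8e/\tau)^d$ such cubes. For each of them, choose a point $a\in B$ whose image lies in it.

Let $x\in B$, and let $a$ be the point chosen for a cube containing $\Phi(x)$. Put
$$\alpha_i:=\frac{x_i-a_i}{\delta_i},\qquad\beta_i:=\frac{d\,\delta_i\,(s_i(a)-s_i(x))}\gamma ,$$
so that $|\alpha_i+\beta_i|\le\tau$. From (9) and $G(a)\le G(x)+s(x)^{\mathsf T}(a-x)$, we get
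$$L_a(x)-\nu(x)\le(s(a)-s(x))^{\mathsf T}(x-a)=\frac\gamma d\sum_i\alpha_i\beta_i\le\frac{\gamma\tau^2}4\le\frac{\tau^2}2G(x). \tag{15}$$

*All cells.* Put $\varepsilon:=200\,k^{-1/d}\le1/4$ and $\tau_B:=\varepsilon\operatorname{vol}(B)^{-1/(4d)}$. We carry out the construction with $\tau=\tau_B$ in each cell for which $\tau_B\le1$. By (14), this uses at most $(72e/\varepsilon)^d\le k-1$ tangents. Let $\mu$ be the minimum of these tangents and $L_o$.

A cell with $\tau_B>1$ has volume less than $\varepsilon^{4d}$. By (14), such cells have total volume at most $(4\varepsilon^2)^d$. By (12), their contribution to $\int(\mu-\nu)$ is at most
$$2(d+1)(4\varepsilon^2)^d\,\bar G\le8(d+1)4^{1-d}\varepsilon^2\bar G\le6\varepsilon^2\bar G .$$

Let $\omega$ be the function equal to $\operatorname{vol}(B)^{-1/(2d)}$ on each cell $B$. By (15), the remaining cells contribute at most $\frac{\varepsilon^2}2\int G\omega$. We have $\omega\le8+8^{1-d}\omega^d$ pointwise, and $\int\omega^d\le4^d$ by (14). With (4), this gives
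$$\int G\omega\le8\bar G+8(d+1)2^{-d}\bar G\le16\bar G .$$
Altogether, $\rho(f,\mu)-1\le14\varepsilon^2\le800^2k^{-2/d}$. ∎

### 4.2 Functions of a linear form

Let $f(x)=g(\mathbf 1^{\mathsf T}x)$ as in (3), and let $Y$ be the convex hull of the permutations of the vector $(g(j)-g(j-1))_{j=1}^d$. The entries of this vector are nondecreasing, so $\nu(x)=\min_{y\in Y}y^{\mathsf T}x$. By the minimax theorem, every affine $L\ge\nu$ on $Q$ dominates $y^{\mathsf T}x$ on $Q$ for some $y\in Y$. So every $k$-piece bound satisfies
$$\mu(x)\ge\min_{1\le j\le k}(y^j)^{\mathsf T}x\quad\text{for some }y^1,\dots,y^k\in Y. \tag{16}$$

**Proposition 4.4.** *For all $k\ge1$, we have $\kappa(d,k)\ge(d+1)/(44\ln(2k))$.*

*Proof.* Let $r:=\lceil8\ln(2k)\rceil$, so that $r+1\le11\ln(2k)$. We show that $\kappa(d,k)\ge(d+1)/(4(r+1))$. This is trivial if $r\ge d$.

Otherwise, take $f(x):=(\mathbf 1^{\mathsf T}x-d+r)_+$. Then $\int\nu=r(r+1)/(2(d+1))$. Each $y\in Y$ lies in $[0,1]^d$ and has sum $r$, so $\|y\|_2^2\le r$. By Hoeffding's inequality,
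$$\mathbb P(y^{\mathsf T}X\le r/4)\le e^{-r/8}\le\frac1{2k}.$$
By (16), every $k$-piece bound $\mu$ is nonnegative and is at least $r/4$ on half of the cube. So $\int\mu\ge r/8$. Since $0\le\int f<\int\nu\le\int\mu$, we conclude that
$$\rho(f,\mu)\ge\frac{\int\mu}{\int\nu}\ge\frac{d+1}{4(r+1)}.\qquad∎$$

**Proposition 4.5.** *Let $f(x):=(\mathbf 1^{\mathsf T}x)^2$ and $1\le k\le(d/45)^d$. Then every $k$-piece bound $\mu$ has $\rho(f,\mu)-1\ge k^{-2/d}/170$.*

*Proof.* For $y\in Y$, put $\Gamma_y(x):=\frac12(y^{\mathsf T}x-\nu(x))$. Let $m>0$ be real, and let $\lambda:=d/m^2$. We first prove that
$$\int e^{-\lambda\Gamma_y}\le\Bigl(\frac{3e(m+1)}d\Bigr)^d. \tag{17}$$
The left side is convex and symmetric in $y$. So we may assume that $y_i=2i-1$ for all $i$.

On the simplex $x_{\pi(1)}\ge\dots\ge x_{\pi(d)}$, we use the coordinates $\xi_j:=x_{\pi(j)}-x_{\pi(j+1)}$ for $j<d$, and $\xi_d:=x_{\pi(d)}$. This change of variables preserves volume, and we have $\xi\ge0$ and $\sum_j\xi_j\le1$. Let $N_j:=|\{i\le j:\pi(i)>j\}|$. The set $\{\pi(1),\dots,\pi(j)\}$ arises from $\{1,\dots,j\}$ by exchanging $N_j$ elements for elements larger than $j$. This raises the sum by at least $N_j^2$. Hence, by (3),
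$$\Gamma_y(x)=\sum_j\xi_j\sum_{i\le j}(\pi(i)-i)\ge\sum_jN_j^2\,\xi_j .$$
We multiply the integrand by $e^{d(1-\sum_j\xi_j)}\ge1$ and integrate over all $\xi\ge0$. This gives
$$\int e^{-\lambda\Gamma_y}\le\Bigl(\frac ed\Bigr)^d\sum_\pi\prod_{j=1}^d\frac1{1+N_j^2/m^2}. \tag{18}$$

Next, we count the permutations with a given sequence $(N_j)$, using their classical encoding by Motzkin paths (see [Bia93]). The leading $j\times j$ block of the permutation matrix has $N_j$ empty rows and $N_j$ empty columns. The block of order $j-1$ extends to the block of order $j$ in

- one way with $N_j=N_{j-1}+1$;
- $2N_j+1$ ways with $N_j=N_{j-1}$;
- $N_{j-1}^2$ ways with $N_j=N_{j-1}-1$.

Since $N_0=N_d=0$, the steps from $h$ down to $h-1$ can be paired with the steps from $h-1$ up to $h$. We assign a factor $h$ to each member of such a pair. Step $j$ then carries a factor of at most $2N_j+1$, so at most $\prod_j(2N_j+1)$ permutations share a given sequence. There are at most $3^d$ sequences, and $(2N+1)/(1+N^2/m^2)\le m+1$. Thus (18) implies (17).

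Now choose $m+1:=d\,k^{-1/d}/(3e^2)$. Because $6e^2<45\le d\,k^{-1/d}$, we have $m\ge1$, and so $m\ge(m+1)/2\ge d\,k^{-1/d}/45$. The right side of (17) equals $e^{-d}/k$. By (16) and Jensen's inequality,
$$\exp\Bigl(-\frac\lambda2\int(\mu-\nu)\Bigr)\le\sum_{j=1}^k\int e^{-\lambda\Gamma_{y^j}}\le e^{-d}.$$
So $\int(\mu-\nu)\ge2m^2$. Finally,
$$\bar G=\frac{d(2d+1)}6-\frac{d^2}4-\frac d{12}=\frac{d(d+1)}{12}\le\frac{d^2}6 .$$
Therefore $\rho(f,\mu)-1\ge12m^2/d^2\ge k^{-2/d}/170$. ∎

Together, the four propositions give the order of $\kappa(d,k)-1$.

**Theorem 4.6.** *There are absolute constants $C_1,C_2>0$ such that*
$$C_1\,k^{-2/d}\Bigl(1+\frac d{\ln(2k)}\Bigr)\ \le\ \kappa(d,k)-1\ \le\ C_2\,k^{-2/d}\Bigl(1+\frac d{\ln(2k)}\Bigr).$$
*The upper bound holds for all $d\ge2$ and $k\ge1$. The lower bound holds whenever $1\le k\le(d/45)^d$.*

*Proof.* For $k\ge800^d$, the upper bound follows from Proposition 4.3. For smaller $k$, we have $k^{-2/d}\ge800^{-2}$, and it follows from Proposition 4.2.

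If $d\le88\ln(2k)$, then the lower bound follows from Proposition 4.5. Otherwise, the bound in Proposition 4.4 is at least $2$. Then $\kappa(d,k)-1\ge d/(88\ln(2k))$, which suffices. ∎

**Remark 4.7.** The lower bound needs some restriction on $k$, because $\kappa(d,d!)=1$. Since $d!\le d^d$, our range is the widest possible up to a constant factor in $k^{1/d}$.

With polynomially many pieces, the worst price is still of order at least $d/\ln d$. For $12/d^2\le\varepsilon\le1$, Propositions 4.3 and 4.5 show that the number of pieces needed to guarantee a price of $1+\varepsilon$ lies between $(170\varepsilon)^{-d/2}$ and $\lceil(800^2/\varepsilon)^{d/2}\rceil$.

## 5 Cut-off ratio

We return to a box $Q\subset\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$, and we assume that the naïve relaxation is defined. By [XL24, Section 2], the *cut-off amount*
$$\Delta:=\operatorname{vol}(P^0(f,Q,\mu))-\operatorname{vol}(P(f,Q,\mu))\ge0$$
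does not depend on $\mu$. The *cut-off ratio* is $R(\mu):=\Delta/\operatorname{vol}(P^0(f,Q,\mu))$.

**Corollary 5.1.** *For every concave upper bound $\mu$,*
$$1\le\frac{\operatorname{vol}(P^0(f,Q,\mu))}{\operatorname{vol}(P^0(f,Q,\nu))}\le\rho(f,\mu).$$
*For a central bound $L$, this ratio of volumes is at most $\kappa_d$, and the value $\kappa_d$ is attained for suitable $f$ and $Q$. In particular,*
$$R(L)\le R(\nu)\le\kappa_d\,R(L).$$

*Proof.* Adding $\Delta\ge0$ to the numerator and the denominator of $\rho(f,\mu)\ge1$ moves the ratio toward $1$. The inequalities now follow from Theorem 3.3.

For equality, take $Q:=[1,2]^{d-1}\times[2d-3,2d-2]$ and $f(x):=(x_1+\dots+x_{d-1}-x_d)_+$. This function is positively homogeneous of degree one, so $\Delta=0$. The substitution $x_i=1+x_i'$ for $i<d$ and $x_d=2d-2-x_d'$ turns it into the extremal function of Theorem 3.3. ∎

So, in a fixed dimension, $R(L)$ and $R(\nu)$ have the same order along every sequence of convex functions and boxes. No constant upper bound has this property. Indeed, adding a large linear function to $f$ leaves $R(\nu)$ unchanged, but it drives the cut-off ratio for the best constant bound to $0$.

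**Example 5.2.** Let $f(x):=e^{c^{\mathsf T}x}-1$ with $c>0$, on $Q_u:=v_0+u[0,1]^d$ with $v_0>0$. Put $F:=f(v_0+u\mathbf 1)$. As $u\to\infty$, the averages of $\nu/F$ and $f/F$ over $Q_u$ tend to $1/(d+1)$ and $0$, respectively [XL24, Section 4]. The secant bound $L$ has average $(f(v_0)+F)/2$. Hence
$$\rho(f,L)\to\frac{d+1}2 .$$
This is half of the price of the constant bound. It falls short of the worst case over all convex functions by only $(d-1)/(2(d!-1))$.

## 6 Concluding remarks

We measured how the volumes of the perspective and naïve relaxations on a box depend on the concave upper bound.

- One linear inequality always comes within a factor $\kappa_d\approx(d+1)/2$ of the envelope. This constant is exact for both relaxations in every dimension $d\ge2$.
- With $k$ inequalities, the worst relative excess volume of the perspective relaxation has order $d/\ln(2k)$ until $k$ is exponential in $d$. It then has order $k^{-2/d}$ up to $k=(d/45)^d$.
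- Up to the factor $\kappa_d$, the cut-off ratio of any convex function can be computed from a central affine bound.

For a general $f$, our bounds assert existence, and we make no claim that the pieces can be found efficiently. Central bounds are explicit in the cases of Example 2.2. Also, we have counted inequalities in the original variables. The envelopes in Section 4.2 have compact descriptions with auxiliary variables, so the corresponding question for extended formulations needs different examples. The exact value of $\kappa(d,2)$ for $d\ge3$ remains open.
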